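# Mistake Bounds for Coherent Concepts under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of a half-space whose outputs must cohere with those of other half-spaces that the learner never observes. Roth and Zelenko bounded the mistakes of the Perceptron when two half-spaces are required to agree. We treat any number of half-spaces and any Boolean constraint.

With each constraint we associate a linear margin $\gamma$ and a coherent margin $\Gamma\ge\gamma$, the value of a semidefinite program. For examples of norm at most $R$ and a constraint that allows $m$ output patterns, the optimal mistake bound lies between

$$(1-o(1))\frac{R^2}{\Gamma^2}\qquad\text{and}\qquad \frac{R^2}{\gamma^2+c\,(\Gamma-\gamma)^4/(\Gamma^2\ln m)},$$

where $c>0$ is an absolute constant. A single learner that knows nothing about the other concepts attains the upper bound asymptotically. When $\Gamma\ge2\gamma$, the upper bound is best possible in these parameters, apart from the value of $c$.

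It follows that the Perceptron bound $R^2/\gamma^2$ is asymptotically optimal if and only if $\Gamma=\gamma$. We also obtain an exact criterion for when coherency makes learning easier at all.

## Introduction

Classifiers that read the same input often cannot produce arbitrary combinations of outputs. Roth and Zelenko (2000) proposed that this alone may simplify the learning of each of them, since inputs with incoherent outputs never occur. Their main quantitative result (their Theorem 3) concerns two half-spaces with unit normals $w_1,w_2$ that agree on every example. If the examples have norm at most $R$ and lie at distance at least $\delta_1,\delta_2$ from the two hyperplanes, the Perceptron makes at most

$$\frac{2(1+\alpha)R^2}{(\delta_1+\delta_2)^2},\qquad \alpha=w_1\cdot w_2, \tag{1}$$

mistakes. The reason is that $w_1+w_2$ separates the examples with a large margin, so the theorem of (Novikoff 1963) applies. For a general constraint, this reasoning gives at best $R^2/\gamma^2$, where $\gamma$ is the largest margin with which a hyperplane separates the coherent inputs.

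Some constraints create no such hyperplane and should still help. Suppose the target says whether the subject and the verb of a sentence agree in number, and two other concepts say whether each is plural. The two auxiliary concepts may have large margins, and together they determine the target. But they determine it through a parity, which no linear combination of them expresses. A learner that sees only the target's labels would have to profit from them in some other way.

In this paper we determine which constraints help. We work in the mistake bound model (Littlestone 1988), with deterministic learners and no restriction on the dimension. We define a coherent margin $\Gamma\ge\gamma$ and show that $R^2/\Gamma^2$ is the optimal mistake bound, up to a factor logarithmic in the number of allowed patterns. We also show that any gap between $\Gamma$ and $\gamma$, however small, lowers the leading constant in Novikoff's bound. The gain can be an arbitrarily large factor, and it does not require the learner to know the constraint.

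The main step is a stability form of Novikoff's theorem. An adversary that forces nearly $R^2/\gamma^2$ mistakes must use nearly orthogonal examples. If $\Gamma>\gamma$, that many nearly orthogonal examples cannot be labeled at will while the hidden concepts stay coherent. The learners obtained this way are information-theoretic, and we make no claim about their running time.

## Coherency with Margins

We use the distributional semantics of (Roth & Zelenko 2000), in which the constraint restricts the inputs that may appear. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

**Definition 1 (Configuration)** A configuration consists of unit vectors $a_1,\dots,a_k$ spanning $\mathbb R^d$, margins $\delta_1,\dots,\delta_k>0$, and a constraint $g:\{\pm1\}^k\to\{0,1\}$. Its *cells* are the nonempty sets

$$P_\sigma=\{p\in\mathbb R^d:\ \sigma_i\,a_i\cdot p\ge\delta_i\text{ for all }i\},\qquad g(\sigma)=1.$$

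We denote their number by $m$. For $y=\pm1$, let $P^y$ be the union of the cells with $\sigma_1=y$. We assume that $P^+$ and $P^-$ are nonempty.

A *realization* in $\mathbb R^n$ is a $d\times n$ matrix $A$ with $AA^\top=I$. It defines the concepts $f_i(x)=\operatorname{sgn}(w_i\cdot x)$, where $w_i=A^\top a_i$. Thus the configuration fixes the angles between the normals, as $\alpha$ does in (1), and leaves their position in $\mathbb R^n$ unknown.

**Definition 2 (Coherent Sequences)** $\mathcal C_R(P^+,P^-)$ is the family of finite labeled sequences $(x_t,y_t)$ in $\mathbb R^n$ such that, for some realization $A$, we have $|x_t|\le R$ and $Ax_t\in P^{y_t}$ for all $t$.

In each round the learner receives $x_t$, predicts, and is told only $y_t=f_1(x_t)$. Let $\operatorname{opt}(R)$ be the supremum over $n$ of the best mistake bound on $\mathcal C_R(P^+,P^-)$, for a learner that knows $R$ and the configuration. Every $o(1)$ below refers to $R\to\infty$ with the configuration fixed. This is the same as scaling all the margins down.

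**Definition 3 (Linear and Coherent Margins)** Let $Z=\{(p-q)/2:p\in P^+,\ q\in P^-\}$. The linear margin and the coherent margin are

$$\gamma=\max_{|a|\le1}\ \inf_{z\in Z}a\cdot z,\qquad \Gamma=\max_{\|V\|_F\le1}\ \inf_{z\in Z}|Vz|.$$

For $N\ge1$, the coherent margin with $N$ tests is

$$\Gamma_N=\max_{\|V\|_F\le1,\ |u_1|,\dots,|u_N|\le1}\ \inf_{z\in Z}\ \max_{j\le N}|u_j\cdot Vz|.$$

Here $V$ is a matrix with $d$ columns. We may take it to be square, so the maxima exist by compactness. The number $\gamma$ is half the distance between the convex hulls of $P^+$ and $P^-$, and

$$\delta_1\le\gamma\le\Gamma_1\le\Gamma_2\le\dots\le\Gamma .$$

Fix an optimal $V$ for $\Gamma$. For two cells of opposite label, the set $V(P_\sigma-P_{\sigma'})/2$ is convex and at distance at least $\Gamma$ from the origin. A single unit vector $u$ therefore witnesses this distance. There are at most $m^2/4$ such pairs, so

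$$\Gamma_N=\Gamma\quad\text{for some }N\le m^2/4. \tag{2}$$

The same observation describes $\Gamma$ by a semidefinite program of size polynomial in $k$ and $m$. We maximize $t$ over matrices $Q=V^\top V$ of trace at most 1, together with one vector $v$ for each pair of opposite cells. We require $vv^\top\preceq Q$, and $v\cdot(p-q)\ge2t$ on that pair. Farkas' Lemma turns the last requirement into finitely many linear constraints.

**Example 1** Let $k=2$, $|\alpha|<1$, and let $g$ be equality. Then $Z=P^+$ is convex, so $\Gamma=\gamma=\min_{p\in P^+}|p|$. If $\alpha\le\min(\delta_1/\delta_2,\delta_2/\delta_1)$, both inequalities are tight at the minimizer, and

$$\Gamma^2=\frac{(\delta_1+\delta_2)^2}{2(1+\alpha)}+\frac{(\delta_1-\delta_2)^2}{2(1-\alpha)} .$$

Otherwise $\Gamma=\max(\delta_1,\delta_2)$. The bound (1) accounts for the first of the two terms.

**Example 2** Let $k=2b+1$, with orthonormal normals and all margins equal to $\delta$. Split $f_2,\dots,f_k$ into two blocks of size $b$. Require the outputs within each block to agree, and require $f_1$ to be the product of the two common values. Then $m=4$.

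The averages of the corners of the positive and of the negative cells are $\pm\delta a_1$, so $\gamma=\delta$. Let the two rows of $V$ be the sums of the normals in each block, divided by $\sqrt{2b}$. Opposite cells differ on a whole block, so $\Gamma^2\ge b\delta^2/2$. Comparing two corners gives $\Gamma^2\le(b+1)\delta^2$. Hence $\Gamma^2/\gamma^2=\Theta(k)$.

The closest earlier work is (Roth & Zelenko 2000) and its sequel (Garg & Roth 2001), which studies generalization under coherency constraints. Agreement between two views also underlies co-training (Blum & Mitchell 1998). Multitask Perceptrons (Cavallanti, Cesa-Bianchi, & Gentile 2010) couple several tasks through a matrix, but they receive labels for those tasks. The program defining $\Gamma$ resembles those of metric learning (Xing et al. 2002).

When $f_1$ is a function of the other concepts, closure bounds apply. These charge for each concept separately and lose a further factor $\log k$. See (Ghazi et al. 2021) for the Littlestone dimension and (Attias & Kontorovich 2024) for the batch setting with margins. Mistake bounds for sign networks with margins are given in (Daniely, Mehalel, & Mossel 2025). We know of no earlier result that bounds the optimum from both sides for every constraint, or that decides when Novikoff's bound can be beaten.

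## Learning Linear Separators

Our main result is the following.

**Theorem 1** For a configuration, put

$$\rho_N^2=\gamma^2+\frac{2^{-15}(\Gamma_N-\gamma)^4}{\Gamma_N^2\ln 2N},\qquad \rho=\max_N\rho_N .$$

(a) For every $R$,

$$\operatorname{opt}(R)\le\frac{R^2}{\rho^2}\le\frac{R^2}{\gamma^2+2^{-16}(\Gamma-\gamma)^4/(\Gamma^2\ln m)} .$$

(b) There is one deterministic learner, given only the dimension $n$, that makes at most $(1+o(1))R^2/\rho^2$ mistakes on $\mathcal C_R(P^+,P^-)$ for every configuration. The $o(1)$ term does not depend on $n$ or on the sequence.

(c) $\operatorname{opt}(R)\ge(1-o(1))R^2/\Gamma^2$.

The second inequality in (a) follows from (2). The rest is proved in the next two sections. Considering separately the cases $\gamma\ge\Gamma_N/2$ and $\gamma<\Gamma_N/2$ gives

$$\rho^2\ge 2^{-19}\,\Gamma_N^2/\ln 2N . \tag{3}$$

Notice also that $\rho>\gamma$ whenever $\Gamma>\gamma$, and hence $\rho>\delta_1$ whenever $\Gamma>\delta_1$. We therefore have:

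**Corollary 1** For every configuration:

1. $\limsup_{R\to\infty}\operatorname{opt}(R)/R^2<1/\delta_1^2$ if and only if $\Gamma>\delta_1$.
2. $\limsup_{R\to\infty}\operatorname{opt}(R)/R^2<1/\gamma^2$ if and only if $\Gamma>\gamma$.
3. $(1-o(1))R^2/\Gamma^2\le\operatorname{opt}(R)\le O(\log m)\,R^2/\Gamma^2$.

Learning $f_1$ in isolation takes $(1-o(1))R^2/\delta_1^2$ mistakes, by the case $k=1$. So the first item says exactly when the existence of the other concepts lowers the leading constant. The second says exactly when the Perceptron bound can be improved. In Example 1, the optimum is $(1-o(1))R^2/\Gamma^2$. In Example 2, it is $\Theta(R^2/(k\delta^2))$ for large $R$, while Novikoff's bound remains $R^2/\delta^2$.

Theorem 1 also contains a bound of closure type. Suppose the outputs indexed by $J\subseteq\{2,\dots,k\}$ determine $f_1$. Let $V$ have rows $a_i/\delta_i$ for $i\in J$, rescaled so that $\|V\|_F=1$, and let the $u_j$ be coordinate vectors. Then $\Gamma_{|J|}^{-2}\le\sum_{i\in J}\delta_i^{-2}$, and (3) gives $\operatorname{opt}(R)=O\big(\log(2|J|)\sum_{i\in J}R^2/\delta_i^2\big)$. In Example 2 this special case gives no gain.

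## Mistake Trees

In this section we prove the upper bounds. We first reduce learning to counting paths in a tree, and then show that a deep tree has few coherent paths.

A *tree of depth $T$* assigns a point $x_t=x_t(y_1,\dots,y_{t-1})\in\mathbb R^n$ to each sign sequence of length less than $T$. Each $y\in\{\pm1\}^T$ defines a *path* $(x_t,y_t)_{t\le T}$. For a family $\mathcal C$ of labeled sequences, let $\pi_{\mathcal C}(T)$ be the largest fraction of paths that lie in $\mathcal C$, over all trees of depth $T$.

The next lemma combines the optimal algorithm of (Littlestone 1988) with the counting idea of (Cesa-Bianchi et al. 1996).

**Lemma 1** Let $\mathcal C_1,\mathcal C_2,\dots$ be families closed under taking subsequences, and suppose that $\sum_j\pi_{\mathcal C_j}(T_j)<1$. Then one deterministic learner makes fewer than $T_j$ mistakes on every sequence in $\mathcal C_j$, for all $j$.

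**Proof:** For a labeled sequence $h$ of length $i\le T_j$, let $\phi_j(h)$ be the largest fraction of paths, in a tree of depth $T_j-i$, that extend $h$ to a member of $\mathcal C_j$. For longer $h$, put $\phi_j(h)=0$. Let $\Phi=\sum_j\phi_j$. Joining two optimal trees under the root $x$, for each $j$ separately, shows that

$$\Phi(h)\ge\tfrac12\big[\Phi(h,(x,+1))+\Phi(h,(x,-1))\big].$$

The learner keeps the list $h$ of examples on which it erred. It predicts a label $y$ that maximizes $\Phi(h,(x,y))$. Then $\Phi(h)$ never increases, so it stays below 1. After $T_j$ mistakes on a sequence in $\mathcal C_j$ we would have $\phi_j(h)=1$, a contradiction. $\Box$

In the following proposition and its proof, $P^+$ and $P^-$ may be any nonempty subsets of $\mathbb R^d$. Likewise, $0<\gamma\le\Gamma_N$ may be any numbers for which there are $|a|\le1$, $\tau\in\mathbb R$, $\|V\|_F\le1$ and $|u_1|,\dots,|u_N|\le1$ with

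$$y(a\cdot p-\tau)\ge\gamma\quad(p\in P^y),\qquad \|V(p-q)\|_*\ge2\Gamma_N\quad(p\in P^+,\ q\in P^-). \tag{4}$$

Here $\|z\|_*=\max_j|u_j\cdot z|\le|z|$. The margins of Definition 3 satisfy (4). We define $\rho_N$ as in Theorem 1 and put

$$\theta=1-\frac{\gamma}{\Gamma_N},\qquad \xi=\min\Big\{\frac{\theta^2}{32},\ \frac{\rho_N^2-\gamma^2}{3\rho_N^2}\Big\}.$$

**Proposition 1** Suppose that a fraction $e^{-\kappa}>0$ of the paths of a tree of depth $T$ lie in $\mathcal C_R(P^+,P^-)$. Then:

(i) $\kappa\ge(T-R^2/\gamma^2)/2$.

(ii) If $\Gamma_N>\gamma$ and $T\ge R^2/\rho_N^2$, then $\kappa>\xi T$.

We set up the proof as follows. Scale so that $R=1$. Points of norm greater than 1 lie on no coherent path, so we fix the set of coherent paths and replace these points by 0. We then append one coordinate, ignored by the realizations, to make every point of the tree a unit vector.

Choose a realization $A$ for each coherent path. Unless stated otherwise, $\mathbb E$ refers to a uniformly random *coherent* path. Let $\mathcal F_t$ be generated by $y_1,\dots,y_t$, and let $\mu_t=\mathbb E[y_t\mid\mathcal F_{t-1}]$. The relative entropy of this distribution to the uniform distribution on all paths is $\kappa$. The chain rule and Pinsker's inequality give

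$$\sum_t\mathbb E\mu_t^2\le2\kappa. \tag{5}$$

We measure orthogonality through the auxiliary sequence of the Kaczmarz algorithm (Kwapień & Mycielski 2001). On every path, define

$$\Pi_0=I,\qquad \Pi_t=\Pi_{t-1}(I-x_tx_t^\top),\qquad r_t=\Pi_{t-1}x_t,\qquad v_t=x_t-r_t .$$

Both $r_t$ and $v_t$ depend only on $y_1,\dots,y_{t-1}$, and $|v_t|\le2$. Since $\Pi_t\Pi_t^\top=\Pi_{t-1}\Pi_{t-1}^\top-r_tr_t^\top$, we have

$$\sum_tr_tr_t^\top\preceq I. \tag{6}$$

If the $x_t$ are orthogonal, then all the $v_t$ vanish. Let $H=\mathbb E\sum_t|v_t|^2$. We bound $H$ from above using $\gamma$, and from below using $\Gamma_N$.

### Depth implies Near-Orthogonality

**Lemma 2** Let $D=\gamma^{-2}-T+2\kappa$. Then $D\ge0$ and $H\le85(D+\kappa)$.

**Proof:** *Step 1: the increments of the separator are close to the examples.* Let $w=A^\top a$, so that $|w|\le1$. Define the slack

$$\zeta_t=y_t(w\cdot x_t-\tau)/\gamma-1\ge0 .$$

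When $|\mu_t|<1$, put

$$b_t=\frac{\mathbb E[w\mid\mathcal F_{t-1},y_t=1]-\mathbb E[w\mid\mathcal F_{t-1},y_t=-1]}{2\gamma},$$

and otherwise put $b_t=x_t$. In both cases

$$\mathbb E[w\mid\mathcal F_t]-\mathbb E[w\mid\mathcal F_{t-1}]=\gamma(y_t-\mu_t)b_t. \tag{7}$$

If $|\mu_t|<1$, then $b_t\cdot x_t=1+(\zeta^++\zeta^-)/2$, where $\zeta^\pm=\mathbb E[\zeta_t\mid\mathcal F_{t-1},y_t=\pm1]$. As $|x_t|=1$,

$$|b_t|^2=1+|b_t-x_t|^2+\zeta^++\zeta^-\ge1+|b_t-x_t|^2+\mathbb E[\zeta_t\mid\mathcal F_{t-1}].$$

Martingale increments are orthogonal, so $\gamma^2\sum_t\mathbb E(1-\mu_t^2)|b_t|^2\le\mathbb E|w|^2\le1$. Together with (5), this gives

$$\sum_t\mathbb E\big[(1-\mu_t^2)(|b_t-x_t|^2+\zeta_t)\big]\le D .$$

In particular $D\ge0$. Let $G=\{t:|\mu_t|\le1/2\}$. By the last display and (5),

$$\mathbb E\sum_{t\in G}(|b_t-x_t|^2+\zeta_t)\le\tfrac43D,\qquad \mathbb E(T-|G|)\le8\kappa. \tag{8}$$

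*Step 2: later increments are nearly orthogonal to most earlier examples.* Fix $s$, and consider the nonnegative martingale $M_t=\mathbb E[\zeta_s\mid\mathcal F_t]$ for $t\ge s$. By (7),

$$M_t-M_{t-1}=y_s(y_t-\mu_t)\,b_t\cdot x_s\qquad(t>s).$$

Let $E_s$ be the event that $M_t\le1$ for all $t\ge s$. The maximal inequality gives $\Pr(E_s^c\mid\mathcal F_s)\le M_s$.

Let $\varphi(x)=2x-x^2$ on $[0,1]$ and $\varphi(x)=1$ for $x>1$. This function is concave and differentiable, and for $x,x'\ge0$,

$$\varphi(x')\le\varphi(x)+\varphi'(x)(x'-x)-(x'-x)^2\,\mathbf 1[x,x'\le1].$$

Summing along the martingale, and using $0\le\varphi(x)\le2x$, we get

$$\mathbb E\Big[\mathbf 1_{E_s}\sum_{t>s}(M_t-M_{t-1})^2\ \Big|\ \mathcal F_s\Big]\le2M_s .$$

Let $J=\{s\in G:E_s\text{ holds}\}$. The event $s\in G$ is determined by $\mathcal F_{s-1}$, and $|y_t-\mu_t|\ge1/2$ for $t\in G$. Hence

$$\mathbb E|G\setminus J|\le\mathbb E\sum_{s\in G}\zeta_s,\qquad \mathbb E\sum_{s,t\in J,\ s<t}(b_t\cdot x_s)^2\le8\,\mathbb E\sum_{s\in G}\zeta_s. \tag{9}$$

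*Step 3: the examples outside $J$ cost little.* We use a determinant potential, as in (Cesa-Bianchi, Conconi, & Gentile 2005). Fix a path and a set $K\subseteq[T]=\{1,\dots,T\}$. With $S=\sum_{s\in K,\,s<t}x_sx_s^\top$, define

$$h_t(K)=\min_z\big(|x_t-z|^2+z^\top Sz\big)=1-x_t^\top(I+S)^{-1}x_t\in[0,1].$$

The rank-one determinant formula gives

$$\det\Big(I+\sum_{t\in K}x_tx_t^\top\Big)=\prod_{t\in K}(2-h_t(K)).$$

This determinant increases with $K$. Also, $h/2\le-\ln(1-h/2)\le h\ln2$ on $[0,1]$. Comparing $K=[T]$ with $K=J$, we obtain

$$\tfrac12\sum_th_t([T])\le\ln2\,\Big(T-|J|+\sum_{t\in J}h_t(J)\Big).$$

Bound $h_t(J)$ by taking $z=b_t$. By (8) and (9), the expectation of the quantity in parentheses is at most

$$8\kappa+\mathbb E\sum_{t\in G}\big(|b_t-x_t|^2+9\zeta_t\big)\le8\kappa+12D .$$

*Step 4: back to $v_t$.* We have $v_t=(I-\Pi_{t-1})x_t$. The matrix $I-\Pi_{t-1}=\sum_{s<t}r_sx_s^\top$ has operator norm at most 2. By (6), for every $z$,

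$$|v_t|\le2|x_t-z|+\Big|\sum_{s<t}(x_s\cdot z)r_s\Big|\le2|x_t-z|+\Big(\sum_{s<t}(x_s\cdot z)^2\Big)^{1/2}.$$

By Cauchy–Schwarz, $|v_t|^2\le5h_t([T])$. Therefore $H\le10\ln2\,(8\kappa+12D)\le85(D+\kappa)$. $\Box$

### Coherency limits Orthogonality

**Lemma 3** For every $\nu\in(0,1]$,

$$1\le\sqrt{2\nu\ln2N+\frac{2\kappa}T}+\frac1{\Gamma_N\sqrt T}+\frac1{\Gamma_NT}\sqrt{\frac H\nu}.$$

**Proof:** We run gradient descent (Zinkevich 2003) on the vectors $v_t$, updating only in a random set of rounds. We then enumerate the feedback it could have received, in the manner of (Ben-David, Pál, & Shalev-Shwartz 2009).

On a coherent path, let $B=VA$, so that $\|B\|_F\le1$. For a matrix $C$, define the loss $\ell_t(C)=\|Cv_t-Bx_t\|_*$. By (6),

$$\sum_t\ell_t(B)\le\sum_t|Br_t|\le\sqrt T .$$

Let $U\subseteq[T]$ contain each index with probability $\nu$, independently of the other indices and of the path. Fix $\lambda>0$ and start with $C_1=0$. If $t\notin U$, put $C_{t+1}=C_t$. If $t\in U$, choose $g_t\in\{\pm u_1,\dots,\pm u_N\}$ with $\ell_t(C_t)=g_t\cdot(C_tv_t-Bx_t)$, breaking ties by a fixed rule, and put $C_{t+1}=C_t-\lambda g_tv_t^\top$.

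In the second case $\ell_t(C_t)-\ell_t(B)\le g_t\cdot(C_t-B)v_t$. Expanding $\|C_{t+1}-B\|_F^2$ and summing gives

$$\sum_{t\in U}\big(\ell_t(C_t)-\ell_t(B)\big)\le\frac1{2\lambda}+\frac\lambda2\sum_{t\in U}|v_t|^2 .$$

Given the path, the event $t\in U$ is independent of $C_t$. We take expectations over both $U$ and the path, and divide by $\nu$:

$$\mathbb E\sum_t\ell_t(C_t)\le\sqrt T+\frac1{2\lambda\nu}+\frac{\lambda H}2. \tag{10}$$

For a lower bound, let

$$\psi(z)=1-\min\Big\{2,\ \inf_{p\in P^+}\|z-Vp\|_*/\Gamma_N\Big\}\in[-1,1].$$

By (4) and the triangle inequality, $\|z-Vp\|_*\ge\Gamma_N(1-y\psi(z))$ whenever $p\in P^y$. Hence

$$\sum_t\ell_t(C_t)\ge\Gamma_N(T-X),\qquad X=\sum_ty_t\psi(C_tv_t).$$

Fix $U$. There are at most $(2N)^{|U|}$ lists $(g_t)_{t\in U}$. If we run the updates with one fixed list, then $C_tv_t$ is defined on the whole tree and depends only on $y_1,\dots,y_{t-1}$. For a uniformly random path of the whole tree and $\beta>0$, the resulting $e^{\beta X}$ therefore has mean at most $e^{\beta^2T/2}$.

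Now sum over the lists and condition on the path being coherent. For the actual run, this gives

$$\mathbb E[e^{\beta X}\mid U]\le e^\kappa(2N)^{|U|}e^{\beta^2T/2}.$$

By Jensen's inequality, $\beta\,\mathbb EX\le\kappa+\nu T\ln2N+\beta^2T/2$. The best $\beta$ yields $\mathbb EX\le\sqrt{2T(\nu T\ln2N+\kappa)}$. Combine this with (10), take the infimum over $\lambda$, and divide by $\Gamma_NT$. $\Box$

**Proof of Proposition 1:** Part (i) is the inequality $D\ge0$.

For (ii), suppose that $1/T\le\rho_N^2$ and $\kappa\le\xi T$. Write

$$\Delta=\rho_N^2-\gamma^2=2^{-15}\theta^4\Gamma_N^2/\ln2N .$$

If $\rho_N^2\le2\gamma^2$, Lemma 2 gives

$$\frac H{T^2}\le85\rho_N^2\Big(\frac1{\gamma^2T}-1+\frac{3\kappa}T\Big)\le85\rho_N^2\Big(\frac\Delta{\gamma^2}+\frac\Delta{\rho_N^2}\Big)\le255\Delta .$$

If $\rho_N^2>2\gamma^2$, then $H\le4T$ gives $H/T^2\le4\rho_N^2\le8\Delta$.

Apply Lemma 3 with $\nu=\theta^2/(32\ln2N)$. Its three terms are bounded as follows.

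- The first is at most $\theta/\sqrt8<0.36\,\theta$.
- The second is at most $\rho_N/\Gamma_N\le(\gamma+\sqrt\Delta)/\Gamma_N\le1-\theta+0.01\,\theta$.
- The square of the third is at most $255\cdot32\cdot2^{-15}\theta^2<\theta^2/4$.

Their sum is at most $1-0.13\,\theta<1$, a contradiction. $\Box$

**Proof of Theorem 1(a):** Fix $N$, and let $T=\lfloor R^2/\rho_N^2\rfloor+1$. No tree of depth $T$ has all its paths coherent. This follows from part (i) of Proposition 1 if $\Gamma_N=\gamma$, and from part (ii) otherwise. Hence $\pi_{\mathcal C_R}(T)\le1-2^{-T}$, and Lemma 1 applies with a single family. $\Box$

**Proof of Theorem 1(b):** Enumerate the triples $(\tilde P^+,\tilde P^-,\tilde R)$ in which $\tilde R$ is a positive integer and $\tilde P^\pm$ are finite unions of polytopes with rational vertices, in any dimension $d$. Encode each triple by listing its numbers in a prefix-free binary code.

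Let $L_j$ be the length of the $j$th codeword, and let $\mathcal C_j=\mathcal C_{\tilde R}(\tilde P^+,\tilde P^-)$ be the corresponding family. Let $T_j$ be the least $T\ge1$ with $\pi_{\mathcal C_j}(T)\le2^{-L_j-1}$, and discard $j$ if there is none. By Kraft's inequality, Lemma 1 applies. It gives a learner that depends only on $n$.

Now fix a configuration, an integer $N$, and a rational $\eta\in(0,\gamma)$. Let $\tilde R=\lceil R\rceil$ be large. Each cell meets $[-\tilde R,\tilde R]^d$ in a polytope with at most $\binom{k+2d}d$ vertices. Replace each vertex by the corners of a cube of the grid $(\eta/d)\mathbb Z^d$ that contains it, and take the convex hull.

Doing this for every cell gives a triple with $L_j=O(\log R)$ and $\mathcal C_R(P^+,P^-)\subseteq\mathcal C_j$. Every point of $\tilde P^y$ is within distance $\eta$ of $P^y$. Hence (4) holds for $\tilde P^\pm$ with $\gamma-\eta$ and $\Gamma_N-\eta$. Let $\tilde\rho$ be the corresponding value of $\rho_N$.

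The corresponding $\xi$ does not depend on $R$. So, in either case of Proposition 1,

$$T_j\le\tilde R^2/\tilde\rho^2+O(\log R),$$

uniformly in $n$. Finally, $\tilde\rho\to\rho_N$ as $\eta\to0$. $\Box$

## Optimality

In this section we prove Theorem 1(c). We then show that each of the two margins gives the exact answer to a natural learning problem, and that the factor $\ln m$ in Theorem 1 is needed. The first constructions rest on the fact that a bounded offset can be added to each example at almost no cost in norm.

**Lemma 4** Fix $b>0$. For $R>\max(1,b^2)$, let $\beta^2=R^2-Rb^2$ and $\Lambda=(1-1/R)\beta^2=(1-o(1))R^2$. For $c\in\mathbb R^d$ and $t\le T$, put

$$x_t(c)=(\sqrt R\,c,\ \beta e_t,\ 0)\in\mathbb R^d\times\mathbb R^T\times\mathbb R^d .$$

Then $|x_t(c)|\le R$ for $|c|\le b$. If $z_1,\dots,z_T\in\mathbb R^d$ satisfy $\sum_tz_tz_t^\top\preceq\Lambda I$, there is a realization with $Ax_t(c)=c+z_t$ for all $t$ and $c$.

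**Proof:** The norm bound is immediate. Let $Y$ have columns $z_t$. Take $A=[\,I/\sqrt R,\ Y/\beta,\ W\,]$, where $WW^\top=(1-1/R)I-YY^\top/\beta^2\succeq0$. $\Box$

**Proof of Theorem 1(c):** Let $\Sigma$ range over the convex hull of $\{zz^\top:z\in Z\}$. Let $Q$ range over the compact convex set of positive semidefinite matrices of trace at most 1. The minimax theorem for a bilinear function on two convex sets, one of them compact (Sion 1958), gives

$$\Gamma^2=\max_Q\inf_\Sigma\operatorname{tr}(Q\Sigma)=\inf_\Sigma\lambda_{\max}(\Sigma).$$

Fix $\eta>0$. Approximating the weights of a near-optimal $\Sigma$ by rationals, we find pairs $(p_i,q_i)\in P^+\times P^-$ for $i\le L$, repetitions allowed, such that the vectors $z_i=(p_i-q_i)/2$ satisfy

$$\sum_{i\le L}z_iz_i^\top\preceq L(\Gamma^2+\eta)I .$$

Extend this list periodically, and put $c_t=(p_t+q_t)/2$. Use Lemma 4 with $b\ge\max_t|c_t|$, and let $T$ be the largest multiple of $L$ that is at most $\Lambda/(\Gamma^2+\eta)$.

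For any signs $y_t$, the lemma applies to the vectors $y_tz_t$. It gives a realization that maps $x_t(c_t)$ to $p_t$ if $y_t=1$, and to $q_t$ otherwise. These $T$ points are therefore shattered, and every learner can be made to err on all of them. Since $\eta$ is arbitrary, the bound follows. $\Box$

Call a learner *linear* if, before each example, it chooses an affine half-space or a constant function and predicts with it. The next theorem shows that no such learner can obtain the improvement in Theorem 1.

**Theorem 2** For every configuration, the best mistake bound of a linear learner lies between $(1-o(1))R^2/\gamma^2$ and $R^2/\gamma^2$.

**Proof:** The upper bound is Novikoff's argument. Take $a$ and $\tau$ as in (4), and start with $w'=0$. Predict $\operatorname{sgn}(w'\cdot x-\tau)$, and add $\gamma yx/R^2$ to $w'$ after each mistake. Every update lowers $|A^\top a-w'|^2$, initially at most 1, by at least $\gamma^2/R^2$.

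For the lower bound, fix $\eta>0$. Choose finite sets $F^\pm\subseteq P^\pm$ whose convex hulls contain points $c\pm z$ with $|z|^2\le\gamma^2+\eta$. For each sign $y$, the point $x_t(c)$ is then a convex combination of the points $x_t(p-yz)$, $p\in F^y$. Use Lemma 4 with a bound $b$ on these finitely many offsets, and let $T=\lfloor\Lambda/|z|^2\rfloor$.

In round $t$, let $y_t$ be the opposite of the label that the current hypothesis gives to $x_t(c)$. The set on which the hypothesis predicts $y_t$ is convex and omits $x_t(c)$. It therefore omits $x_t(p-y_tz)$ for some $p\in F^{y_t}$. Present this point with label $y_t$. The learner errs in all $T$ rounds, and Lemma 4 with $z_t=y_tz$ shows that the sequence is coherent. $\Box$

The coherent margin plays the same role when the $k$ learners share their labels.

**Theorem 3** If all of $f_1(x_t),\dots,f_k(x_t)$ are revealed after each prediction, the best mistake bound for $f_1$ lies between $(1-o(1))R^2/\Gamma^2$ and $R^2/\Gamma^2$.

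**Proof:** In the proof of Theorem 1(c), all $k$ labels of the $t$th point are determined by $y_t$. So the same lower bound holds.

For the upper bound, fix an optimal $V$ and maintain a matrix $C$, initially 0. On input $x$, predict the label of a cell whose image under $V$ is nearest to $Cx$. Suppose this is a mistake and the true cell is $P_\sigma$. Let $Cx+e$ be the projection of $Cx$ onto the polyhedron $VP_\sigma$. Images of opposite cells are at least $2\Gamma$ apart, so $|e|\ge\Gamma$. By convexity, $e\cdot(VAx-Cx)\ge|e|^2$.

Adding $ex^\top/|x|^2$ to $C$ therefore lowers $\|VA-C\|_F^2$ by at least $\Gamma^2/R^2$. This quantity is initially at most 1. $\Box$

Finally, we show that hiding the other labels can cost as much as Theorem 1 allows.

**Theorem 4** For every integer $r\ge2$ and all $0<\gamma_0<\Gamma_0$, there is a configuration with $\gamma=\gamma_0$, $\Gamma=\Gamma_0$, $k=\Theta(r)$ and $\ln m=\Theta(r)$, for which

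$$\operatorname{opt}(R)\ge(1-o(1))\frac{R^2}{\gamma^2+32\,\Gamma^2/\ln m}.$$

For $\Gamma\ge2\gamma$, Theorem 1(a) gives an upper bound of the same form, with $2^{-20}$ in place of 32.

**Proof:** One block of concepts will encode a message of $r$ bits, a second block will select a position, and $f_1$ will be the selected bit.

Let $\ell$ be the power of two with $32r\le\ell<64r$. Let $\mathcal H\subset\{\pm1\}^\ell$ be the set of rows of the Sylvester–Hadamard matrix. It is a group under the coordinatewise product. Its distinct members differ in $\ell/2$ places, and each of its cosets $K$ satisfies $\sum_{c\in K}cc^\top=\ell I$.

Choose greedily cosets $K_u$, for $u\in\{\pm1\}^r$, at pairwise Hamming distance at least $\ell/4$. This is possible because each coset rules out at most a fraction $\ell e^{-\ell/8}$ of the cube (Hoeffding 1963), and $2^r\ell e^{-\ell/8}<1$. Fix distinct $h_1,\dots,h_r\in\mathcal H$.

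Take $k=2\ell+1$, with the standard basis as normals. Let $\delta_1=\gamma_0$, and let all other margins equal $\delta$. The allowed patterns are

$$(u_i,\ c,\ h_i),\qquad u\in\{\pm1\}^r,\quad c\in K_u,\quad i\le r .$$

Thus $m=r2^r\ell$ and $\ln m\le4r$.

To compute $\gamma$, take $u$ with $u_1=1$ and $u_2=-1$, and take $c\in K_u$ and $c'\in K_{-u}$. The patterns $(1,c,h_1)$, $(1,c',h_2)$, $(-1,c,h_2)$ and $(-1,c',h_1)$ are allowed. The midpoints of the positive and of the negative corners of their cells differ by $2\gamma_0e_1$. Hence $\gamma=\gamma_0$.

Opposite patterns differ in $u$ or in $i$, and so in at least $\ell/4$ of their last $2\ell$ entries. Taking $V$ to be the projection onto these entries, divided by $\sqrt{2\ell}$, gives $\Gamma^2\ge\delta^2/8$. Comparing two corners gives $\Gamma^2\le\gamma_0^2+2\ell\delta^2$. Multiplying $\delta$ by $t$ applies the map $\operatorname{diag}(1,t,\dots,t)$ to $Z$, which changes $\Gamma$ by a factor of at most $\max(t,1/t)$. So $\Gamma$ is continuous in $\delta$, and we can choose $\delta$ with $\Gamma=\Gamma_0$.

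We now shatter $T=rJ$ points. For $j\le J$ and $i\le r$, put

$$x_{j,i}=(\gamma\sqrt T\,e_{j,i},\ \beta e_j,\ \sqrt R\,\delta h_i,\ 0)\in\mathbb R^T\times\mathbb R^J\times\mathbb R^\ell\times\mathbb R^k,\qquad \beta^2=\delta^2(J+2^r\ell).$$

Given labels $y_{j,i}$, let $u^j=(y_{j,1},\dots,y_{j,r})$. For each $u$, assign the words of $K_u$ cyclically to the indices $j$ with $u^j=u$. Call the assigned words $c_j$. Each $u$ leaves at most one cycle incomplete, so

$$\sum_jc_jc_j^\top\preceq(J+2^r\ell)I .$$

Let $A_0$ be block diagonal with three blocks: the row $(y_{j,i}/\sqrt T)_{j,i}$, the matrix with columns $\delta c_j/\beta$, and $I/\sqrt R$. For $R\ge1$ we have $A_0A_0^\top\preceq I$, so $k$ further columns complete $A_0$ to a realization $A$. It satisfies

$$Ax_{j,i}=(\gamma y_{j,i},\ \delta c_j,\ \delta h_i)\in P^{y_{j,i}} .$$

Since $|x_{j,i}|^2=T(\gamma^2+\delta^2/r)+\delta^2\ell(2^r+R)$, we may take $T=(1-o(1))R^2/(\gamma^2+\delta^2/r)$. Finally, $\delta^2/r\le8\Gamma^2/r\le32\Gamma^2/\ln m$. $\Box$

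## Conclusions

A Boolean constraint on half-spaces has two margins. The linear margin determines what the Perceptron, or any other linear learner, can gain from coherency. The coherent margin decides whether any learner can gain more, and it determines the optimal mistake bound to within a factor $O(\log m)$. The further gain is available to a learner that sees only its own labels and is unaware of the constraint. This establishes the proposal of Roth and Zelenko for constraints on which their Perceptron argument yields nothing.

Several questions remain. The exponent 4 in Theorem 1 matters only when $\Gamma/\gamma$ is close to 1, and we do not claim that it is optimal there. Our lower bounds use a dimension that grows like $R^2$, so fixed dimensions need a separate study. It would also be useful to know for which constraints the bound of Theorem 1 can be attained in polynomial time.
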